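# Causal Discovery without Policy Shocks: Generic Identification of Linear DSGE Models from Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimising policymaker leaves no exogenous variation in the instrument, and this is usually thought to hide the effects of policy. This paper shows that optimality can replace that variation. The setting is a linear rational expectations economy with one lead and one lag, in which all $k$ endogenous variables are observed and no private-sector coefficient is restricted. Policy minimises an unknown positive definite quadratic loss under commitment, with a known discount factor. The data are the responses to $q$ autoregressive non-policy shocks that do not move the policy targets. With one instrument and a loss that is a weighted sum of squares, a single shock generically identifies the loss up to scale and the private-sector equations up to recombination. It therefore identifies the response to that shock under any other policy rule. With one instrument, an unrestricted loss matrix and $k\ge3$, the model is generically locally identified if and only if $q>k/2$, and generically globally identified if $q\ge k/2+1$. Under discretion, the coefficients on expectations are never identified.

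> *"While this is bad news for econometric identification, it is good news for economic policy."*
> Valerie Ramey on systematic monetary policy, *Handbook of Macroeconomics*, 2016

**JEL**: C32; C61; E52; E61

**Keywords**: Causal Discovery, DSGE, Identification, Optimal Policy, Lucas Critique

## 1 Introduction

Causal discovery tries to learn the consequences of interventions from data in which nobody has intervened. Hall-Hoffarth (2022) brings this programme to macroeconomics. He asks how much of a DSGE model can be learned without prior views about any particular variable, and proposes tests that sort the observables into exogenous states, endogenous states and controls.

Two obstacles remain in that paper. The first is that its output is a state-space model. Many structures share the same state-space solution, and they disagree about what a change of policy would do (Lucas, 1976). The second is that the stability, or faithfulness, assumption is least credible when an agent chooses coefficients in order to offset shocks (Steel, 2006). Hall-Hoffarth responds that actual policy is unlikely to be fully systematic.

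This paper shows that the behaviour behind the second obstacle can remove the first. A policymaker who commits must honour past promises, so those promises are state variables. When they vary while fundamentals and lagged observables are held fixed, the economy moves for policy reasons alone. The data therefore contain some policy experiments even though they contain no policy shocks.

Optimality requires the response to each fundamental shock to be orthogonal to these experiments, in the inner product defined by the loss. This is a linear system for the unknown loss. Once the loss is known, orthogonality also yields the experiments that were never run.

Theorem 1 turns this argument into three rank conditions and an algorithm. Theorem 2 shows that the conditions hold generically once there are enough shocks:

- For a diagonal loss and $p\le k/2$ instruments, $p$ observed shocks suffice, however large the economy.
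- For an unrestricted loss, one instrument and $k\ge 3$, the exact threshold for local identification is $q>k/2$. Global identification needs at most one more shock.

Theorem 3 treats discretion with one instrument. The loss and the effect of a policy surprise are generically identified given as many shocks as loss parameters, but the coefficients on expectations are not. All the results concern population impulse responses in the model of Section 2.3.

Section 2 reviews earlier work and sets up the model. Section 3 gives the rank conditions and the algorithm, Section 4 applies them, and Section 5 concludes. Proofs are in the appendices.

## 2 Literature Review

### 2.1 Systematic Policy and Counterfactuals

That successful stabilisation conceals causal effects has been understood since Kareken and Solow (1963). McLeay and Tenreyro (2020) make the point for the Phillips curve. The main remedies bring in other information.

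- Barnichon and Mesters (2023) and McKay and Wolf (2023) use responses to identified policy shocks. The description of optimal policy by orthogonality to those responses is taken from their work.
- Beraja (2023) obtains counterfactuals from a reduced form by placing linear restrictions on the private-sector equations.
- Dennis (2006) and Chen, Kirsanova and Leith (2017) estimate policy preferences within specified structural models.

Beaudry et al. (2024) use the split between exogenous and endogenous dynamics to identify responses to shocks. Such responses are the input of the present paper. The treatment of multipliers as states is due to Kydland and Prescott (1980).

### 2.2 Inverse Optimal Control

Kalman (1964) studied the recovery of a loss when the dynamics are known. Polderman (1986) showed that, with a known loss, matching both the closed loop and the optimal feedback essentially forces the true dynamics. When both are unknown, Geadah et al. (2025) find non-identification at an infinite horizon, and Yu and Ni (2026) obtain identification conditions at a finite horizon. These systems have no forward-looking constraints. To our knowledge, joint identification of an unrestricted forward-looking private sector and an unknown loss, from one time-invariant regime without policy shocks, is new.

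### 2.3 DSGE Models with Optimal Policy

Let $w_t\in\mathbb R^k$ collect the endogenous variables, of which $p\ge1$ are instruments. There are $n=k-p\ge1$ private-sector equations and $q$ observed exogenous states:

$$F\,\mathbb E_t w_{t+1}+Gw_t+Hw_{t-1}=Mz_t, \tag{1}$$

$$z_t=Ez_{t-1}+\epsilon_t,\qquad E=\operatorname{diag}(\rho_1,\dots,\rho_q),\quad|\rho_j|<1. \tag{2}$$

A variable is an *endogenous state* if its column of $H$ is nonzero. The policymaker commits to a plan that minimises

$$\mathbb E_0\sum_{t\ge0}\beta^t\,w_t'Ww_t \tag{3}$$

subject to (1). The matrix $W$ is positive definite and belongs to a given linear space $\mathcal W$ of symmetric matrices. The researcher knows $p$ and $\beta\in(0,1)$. The researcher may also know a subspace $\mathcal C$ with $H\mathcal C=0$, for example because some variables are known not to enter with a lag. The agnostic case is $\mathcal C=0$.

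By certainty equivalence it is enough to study deterministic paths. Multiplying every date-$t$ quantity by $\beta^{t/2}$ replaces $(F,H,E)$ by $(\beta^{-1/2}F,\beta^{1/2}H,\beta^{1/2}E)$ and removes the discount factor. Except in Section 4.1, we use these units and set $\beta=1$.

Paths are square-summable sequences indexed by $t\ge0$. Write

$$\langle w,v\rangle_X=\sum_t w_t'Xv_t,\qquad Sw=(0,w_0,w_1,\dots),\qquad S^*w=(w_1,w_2,\dots).$$

Define $(Tw)_t=Fw_{t+1}+Gw_t+Hw_{t-1}$, with $w_{-1}=0$.

**Definition 1 (Regularity and policy effects).** A model is *regular* if $T$ is onto, so that every square-summable disturbance admits a square-summable feasible path. Its space of *policy effects* is $\mathcal R=\ker T$.

Thus $\mathcal R$ consists of all deviations that policy can bring about, whether by current actions or by announcements. With multipliers $\mu_t\in\mathbb R^n$, the optimal plan satisfies, for $t\geq0$,

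$$\begin{aligned}Fw_{t+1}+Gw_t+Hw_{t-1}&=ME^tz_0,\\ Ww_t+F'\mu_{t-1}+G'\mu_t+H'\mu_{t+1}&=0.\end{aligned} \tag{4}$$

The operator of this system,

$$K=\begin{pmatrix}W&T^*\\T&0\end{pmatrix},$$

is invertible exactly when the model is regular. Each initial condition $(w_{-1},\mu_{-1},z_0)$ then has a unique square-summable *solution*. Tails of solutions are solutions, so the plan has the state-space form

$$\begin{pmatrix}w_t\\\mu_t\end{pmatrix}=P\begin{pmatrix}w_{t-1}\\\mu_{t-1}\end{pmatrix}+Qz_t, \tag{5}$$

where $P$ has spectral radius below one. The multipliers are not observed.

The impulse response $\psi^j$ is the path of $w$ when $w_{-1}=0$, $\mu_{-1}=0$ and $z_0$ is the $j$th unit vector. The data are $E$ and $\psi^1,\dots,\psi^q$. The responses can be obtained by projecting $w$ on the innovations to $z$. Further hidden shocks and measurement errors are therefore allowed if they are uncorrelated with $z$ at all leads and lags.

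**Definition 2 (Identification).** Two regular models in the given class are *equivalent* if they produce the same data. A model is *identified* if every equivalent model has the form $(\Gamma F,\Gamma G,\Gamma H,\Gamma M,cW)$, with $\Gamma$ invertible and $c>0$. It is *locally identified* if this holds for all equivalent models in a neighbourhood of it. A property is *generic* if it fails only on a Lebesgue-null set of parameters.

## 3 Methodology

### 3.1 The Role of Optimality

By (5), the vectors $(w_{t+1},w_t,w_{t-1},z_t)$ along the impulse responses span at most $k+n+q$ dimensions of $\mathbb R^{3k+q}$. The data therefore satisfy at least $n+2p$ independent equations of the form (1), however many shocks are observed. Any $n$ independent combinations of these fit exactly. Optimality is what will select the private sector from among them.

### 3.2 Rank Conditions

Remove the persistence of each shock by setting $\chi^j=\psi^j-\rho_jS\psi^j$. Define three finite-dimensional spaces from the data:

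$$\begin{aligned}
\mathcal V&=\operatorname{span}\{S^{*h}\psi^j:h\ge0,\ j\le q\},\\
\mathcal L&=\operatorname{span}\{S^{*h}\chi^j:h\ge0,\ j\le q\}+\{(\eta,0,0,\dots):\eta\in\mathcal C\},\\
\mathcal P&=\{S^*\ell:\ell\in\mathcal L,\ \ell_0=0\}.
\end{aligned}$$

The space $\mathcal V$ contains the forecast paths. An element of $\mathcal L$ lists a lagged value of $w$ and then a forecast path along which $z=0$. The *promise paths* in $\mathcal P$ are forecasts made when both $z_t$ and $w_{t-1}$ are zero.

In Hall-Hoffarth's state-space model, $w_t$ is an exact function of $(w_{t-1},z_t)$, so $\mathcal P=0$. The promise paths are what his conditioning set leaves unexplained.

**Theorem 1.** *Let the data come from a regular model with $\operatorname{rank}F=f$. Suppose that:*

- *(R1) $\dim\mathcal L=k+f$.*
- *(R2) The only $X\in\mathcal W$ with $\langle\delta,\psi^j\rangle_X=0$ for all $\delta\in\mathcal P$ and all $j$ are the multiples of $W$.*
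- *(R3) The space $\mathcal T=\{\theta\in\mathcal L:\langle\theta,v\rangle_W=0\text{ for all }v\in\mathcal V\}$ has dimension $p$.*

*Then every equivalent model has a loss proportional to $W$ and a lead matrix of rank at least $f$. In every equivalent model whose lead matrix has rank $f$,*

$$\mathcal R=\mathcal P\oplus\mathcal T\oplus S\mathcal T\oplus S^2\mathcal T\oplus\cdots,\qquad \ker H=\{\eta:(\eta,0,0,\dots)\in\mathcal L\}. \tag{6}$$

*If $f=n$, the model is identified. If $\operatorname{rank}H=n$, then (R3) follows from (R1).*

The proof is in Appendix A. Requiring the smallest rank of $F$ is a minimum state variable criterion for the hidden states $F'\mu_t$. It is not needed when $f=n$. The second formula in (6) says which observables are endogenous states. The first has the following consequence.

**Corollary 1.** *Under (R1)–(R3), all equivalent models with a lead matrix of rank $f$ agree on the square-summable responses to the observed shocks under any other policy rule or loss that leaves (1) unchanged. They also agree on whether such responses exist and are unique.*

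Indeed, the feasible responses to shock $j$ form the set $\psi^j+\mathcal R$, and a rule or a loss only selects from this set.

### 3.3 Algorithm

1. Form $\mathcal V$, $\mathcal L$ and $\mathcal P$ from the impulse responses.
2. Solve the linear equations in (R2) for $W$.
3. Solve the linear equations in (R3) for $\mathcal T$, and apply (6).
4. If $f=n$, take as the rows of $(F,G)$ a basis of the row vectors that annihilate $(\delta_1,\delta_0)$ for every $\delta\in\mathcal P+\mathcal T+S\mathcal T$. Then obtain $H$ from $F\ell_2+G\ell_1+H\ell_0=0$ for $\ell\in\mathcal L$, and column $j$ of $M$ as $F\psi^j_1+G\psi^j_0$.

Given a state-space realisation of the responses, each infinite sum solves a Lyapunov equation. The procedure is finite linear algebra, with no search over partitions of the variables.

## 4 Results

### 4.1 Baseline New Keynesian Model

Let $\pi_t=\beta\mathbb E_t\pi_{t+1}+\kappa y_t+z_t$, with loss $\pi_t^2+\lambda y_t^2$, where $\kappa,\lambda>0$ and $0\le\rho<1$. The commitment plan (Galí, 2015, Chapter 5) is

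$$y_t=\alpha y_{t-1}-cz_t,\qquad\pi_t=-\frac\lambda\kappa(y_t-y_{t-1}),\qquad 0<\alpha<1,\quad c>0.$$

Suppose the researcher knows that the loss is diagonal and that $y_{t-1}$ is absent from the private-sector equation. Put

$$\delta_t=\alpha^t\Big(\frac{\lambda(1-\alpha)}{\kappa\alpha},\ 1\Big).$$

Then $\chi$ differs from $-c\delta$ only by a nonzero amount of inflation at date zero. So $\mathcal L$ is spanned by $\delta$ and the paths supported at date zero, and $\mathcal P$ is spanned by $\delta$. This gives (R1).

The output components of $\delta$ and $\psi$ each have constant sign. The single equation in (R2) is therefore nontrivial, and it determines $\lambda$. Finally, $\mathcal V$ is two-dimensional and $v\mapsto v_0$ is injective on it, which gives (R3). The loss and the Phillips curve are identified, including the absence of lagged inflation.

With $\mathcal C=0$, condition (R1) fails in this sparse example, because $y_t$ is proportional to the multiplier. The next theorem shows that such prior knowledge is generically unnecessary.

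### 4.2 Unrestricted Economies under Commitment

**Theorem 2.** *Let $\mathcal C=0$, and let $F,G,H,M$ be unrestricted. Generically the model is regular and the following statements hold.*

*(a) If $\mathcal W$ consists of the diagonal matrices, $p\le k/2$ and $q\ge p$, the model is identified.*

*(b) If $\mathcal W$ consists of all symmetric matrices, $p=1$ and $q\ge k/2+1$, the model is identified.*

*(c) If $\mathcal W$ consists of all symmetric matrices, $p=1$ and $k\ge3$, the model is locally identified when $q>k/2$ and is not locally identified when $q\le k/2$.*

*In (a) and (b), the algorithm of Section 3.3 recovers the model.*

The proof is in Appendix B. Only the true model needs to be generic. Its competitors range over all regular models in the class.

With one instrument, each shock supplies $k-1$ equations in (R2). A diagonal loss has $k-1$ unknown ratios, and an unrestricted loss has $(k-1)(k/2+1)$. The main work is to show that the equations attain the rank this count suggests.

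### 4.3 Discretion

A stable linear Markov-perfect equilibrium has the form $w_t=Pw_{t-1}+Qz_t$, which is Hall-Hoffarth's state-space model. In this subsection and Appendix C, $P$ and $Q$ refer to this recursion for $w$ alone. The policymaker takes $\mathbb E_tw_{t+1}=Pw_t+QEz_t$ as given. The equilibrium is thus the optimal plan of the *reduced model*

$$(G+FP)w_t+Hw_{t-1}=(M-FQE)z_t, \tag{7}$$

whose lead matrix is zero.

**Theorem 3.**

*(a) If $(P,Q)$ is such an equilibrium for some model, then for every $n\times k$ matrix $\tilde F$ it is also an equilibrium of a model with lead matrix $\tilde F$ and the same loss.*

*(b) Let $p=1$ and $\mathcal C=0$. Let $\mathcal W$ consist of the diagonal matrices or of all symmetric matrices, and put $D=\dim\mathcal W$. Within the class of models with zero lead matrix, a generic model is identified if $q\ge D$ and is not locally identified if $q\le D-2$.*

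The proof is in Appendix C. Identifying (7) gives the loss. It also gives the effect of a one-period policy surprise, namely $(P^t\theta_0)_{t\ge0}$, where $\theta_0$ spans $\ker(G+FP)$. So commitment reduces the number of shocks needed from about $k$ to one for a diagonal loss, and from about $k^2/2$ to about $k/2$ for an unrestricted loss.

## 5 Conclusion

In the linear-quadratic setting studied here, optimal commitment generically allows the responses to non-policy shocks to reveal the effects of policy, the endogenous states and the policymaker's objective. The assumption of optimality takes the place of policy shocks and exclusion restrictions.

That assumption is strong, and the results have other limits. All endogenous variables must be observed, the discount factor must be known, and the shocks used must not move the targets. Sparse models have to be checked against (R1)–(R3) individually. Sampling theory is not developed. Three boundary cases remain unsettled: global identification in Theorem 2(c) when $q=(k+1)/2$, an unrestricted loss with $k=2$ and $q=1$, and $q=D-1$ in Theorem 3(b).

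## Appendix A: Proof of Theorem 1

For a regular model $\mathfrak m$, let $\mathcal L(\mathfrak m)$ consist of the sequences $(w_{-1},w_0,w_1,\dots)$, re-indexed from zero, that come from solutions with $z_0=0$. Let $\mathcal P(\mathfrak m)$ consist of the paths $w$ of solutions with $w_{-1}=0$ and $z_0=0$. Since $\mu_{-1}$ enters (4) only through $F'\mu_{-1}$,

$$\dim\mathcal L(\mathfrak m)\le k+\operatorname{rank}F.$$

Also, by (4), $(\eta,0,0,\dots)\in\mathcal L(\mathfrak m)$ if and only if $H\eta=0$.

Let $Q_j$ be column $j$ of $Q$. By (5), $\chi^j_t$ is the $w$-part of $P^tQ_j$. So $S^{*h}\chi^j$ is the element of $\mathcal L(\mathfrak m)$ with initial condition $P^hQ_j$. Every model that produces the data therefore satisfies

$$\mathcal L\subseteq\mathcal L(\mathfrak m),\qquad\mathcal P\subseteq\mathcal P(\mathfrak m)\subseteq\mathcal R. \tag{8}$$

If $\mathcal L=\mathcal L(\mathfrak m)$, then $\mathcal P=\mathcal P(\mathfrak m)$.

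**Lemma 1.** *Use the inner product $\langle\cdot,\cdot\rangle_W$. Put $\mathcal R_0=\{\delta\in\mathcal R:F\delta_0=0\}$. Then $S\mathcal R_0\subseteq\mathcal R_0$. With $\mathcal T(\mathfrak m)=\mathcal R_0\ominus S\mathcal R_0$:*

1. *Solutions with $\mu_{-1}=0$ are orthogonal to $\mathcal R$. All solutions are orthogonal to $\mathcal R_0$.*
2. *$\mathcal R=\mathcal P(\mathfrak m)\oplus\bigoplus_{h\ge0}S^h\mathcal T(\mathfrak m)$.*
3. *$\mathcal T(\mathfrak m)\subseteq\mathcal L(\mathfrak m)$ and $\dim\mathcal T(\mathfrak m)\ge p$.*

*Proof.* Write $\hat\delta(\zeta)=\sum_t\delta_t\zeta^t$. Comparing coefficients shows that

$$\delta\in\mathcal R_0\iff(F+G\zeta+H\zeta^2)\hat\delta(\zeta)\equiv0. \tag{9}$$

Hence $S\mathcal R_0\subseteq\mathcal R_0$.

The second line of (4) reads $Ww+T^*\mu+(F'\mu_{-1},0,\dots)=0$. For $\delta\in\ker T$ it gives

$$\langle w,\delta\rangle_W=-\mu_{-1}'F\delta_0.$$

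This proves part 1. It also shows that $\mathcal R_0$ is the orthogonal complement of $\mathcal P(\mathfrak m)$ in $\mathcal R$. Since $S$ is an isometry and $\bigcap_hS^h\mathcal R_0=0$, the Wold decomposition gives $\mathcal R_0=\bigoplus_hS^h\mathcal T(\mathfrak m)$. This proves part 2.

Let $\theta\in\mathcal T(\mathfrak m)$. Then $S^*\theta\perp\mathcal R_0$. Let $w$ be the solution from $(\theta_0,0,0)$. Both $S^*\theta$ and $w$ satisfy the private-sector equations with lagged value $\theta_0$, so $S^*\theta-w\in\mathcal R$. This difference is orthogonal to $\mathcal R_0$, so it lies in $\mathcal P(\mathfrak m)$. Thus $\theta\in\mathcal L(\mathfrak m)$.

The $n\times k$ polynomial matrix in (9) has $p$ polynomial null vectors that are independent over the rational functions. Their values at some $\zeta\in(0,1)$ are independent. By the Wold decomposition, these values lie in $\{\hat\theta(\zeta):\theta\in\mathcal T(\mathfrak m)\}$. So $\dim\mathcal T(\mathfrak m)\ge p$. ∎

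*Proof of Theorem 1.* Let $\tilde{\mathfrak m}$ be any equivalent model. By (8) and Lemma 1, $\tilde W$ satisfies the equations in (R2), so it is proportional to $W$. This is the only use of (R2).

By (8) and (R1), $\operatorname{rank}\tilde F\ge f$. If equality holds, then $\mathcal L(\tilde{\mathfrak m})=\mathcal L$ and $\mathcal P(\tilde{\mathfrak m})=\mathcal P$. Elements of $\mathcal V$ are solutions, so Lemma 1 gives $\mathcal T(\tilde{\mathfrak m})\subseteq\mathcal T$. By (R3) and part 3 of the lemma, these two spaces are equal. This proves (6).

Now let $f=n$. Suppose that row vectors $(\varphi,\gamma)$ satisfy $\varphi\delta_1+\gamma\delta_0=0$ for all $\delta\in\mathcal R$. Each row of $(\tilde F,\tilde G)$ does so. As $T$ is onto, $T^*$ has closed range, and therefore

$$(\gamma',\varphi',0,0,\dots)=T^*\nu$$

for some square-summable $\nu$. The entries with $t\ge2$ say that $w=0$, with multipliers $(\nu_2,\nu_3,\dots)$, is the solution from $(0,\nu_1,0)$.

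By (R1), the map from $(w_{-1},\mu_{-1})$ to $\mathcal L$ is injective. So $\nu_1=0$, and uniqueness of solutions gives $\nu_t=0$ for all $t\ge2$. Hence $(\varphi,\gamma)=\nu_0'(F,G)$. It follows that $(\tilde F,\tilde G)=\Gamma(F,G)$, where $\Gamma$ is invertible because $\tilde F$ has rank $n$.

Both models satisfy their private-sector equations on $\mathcal L$, where $\ell_0$ is arbitrary. This gives $\tilde H=\Gamma H$. The date-zero equations for the $\psi^j$ give $\tilde M=\Gamma M$. This also justifies step 4 of the algorithm.

Finally, suppose that (R1) holds and $\operatorname{rank}H=n$. Put $\mathcal K=S^*\mathcal L\subseteq\mathcal L\cap\mathcal V$. The kernel of $S^*$ on $\mathcal L$ is a copy of $\ker H$, so $\mathcal K$ has codimension $p$ in $\mathcal L$. Since $\mathcal T(\mathfrak m)\subseteq\mathcal T\subseteq\mathcal L\ominus\mathcal K$, condition (R3) holds. ∎

## Appendix B: Proof of Theorem 2

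### B.1 One Example Suffices

**Lemma 2.** *Regularity is generic. A polynomial in the parameters and the entries of $P,Q$ that is nonzero at one regular model is nonzero outside a closed null set. The same holds within the class $F=0$.*

*Proof.* Let $\Omega$ be the open set of parameters for which $F\zeta+G+H\zeta^{-1}$ has rank $n$ on the unit circle. Loss of rank has codimension $p+1$ at $\zeta=\pm1$, and real codimension $2(p+1)$ at each other $\zeta$. The complement of $\Omega$ is thus semialgebraic of codimension at least two. So $\Omega$ is connected and has full measure.

A block Toeplitz operator whose continuous symbol is invertible on the circle is Fredholm (Gohberg and Krein, 1958). This applies to the self-adjoint operator $K$ on $\Omega$.

Near any point of $\Omega$, take the Schur complement onto the finite-dimensional kernel of $K$ at that point, and let $\Delta$ be its determinant. Then $\Delta$ is analytic, $K$ is invertible exactly when $\Delta\neq0$, and $\Delta K^{-1}$ extends analytically. Multiplying the polynomial by a high power of $\Delta$ gives an analytic function. Its zeros are exactly the points where the model is irregular or the polynomial vanishes.

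The interior of this exceptional set is therefore both open and closed in $\Omega$. It omits a neighbourhood of the given model, so it is empty. Hence the exceptional set is closed and null. The first claim follows by taking a constant polynomial and the regular examples below. ∎

The sums $\sum_t\delta_t\psi_t'$ for pairs of solutions are rational in $(P,Q,E)$, because they solve Lyapunov equations. Every condition below is a lower bound on the rank of a matrix whose entries are rational in the parameters and $(P,Q)$. Each condition may therefore be checked at its own example.

Generically $\operatorname{rank}F=\operatorname{rank}H=n$, so only (R1) and (R2) are needed for (a) and (b). Once (R1) is known to be generic, (R2) can be checked with $\mathcal P(\mathfrak m)$ in place of $\mathcal P$. Adding shocks preserves both conditions.

### B.2 A Family of Examples

Write $w=(a,y)\in\mathbb R^p\times\mathbb R^n$. Choose $n\times n$ matrices $A,J$ of spectral radius below one, with $J$ invertible. Choose $n\times p$ matrices $U,B$ such that

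$$O=\sum_{t\ge0}J'^tUU'J^t$$

is invertible. Put $d_t=y_t-Ay_{t-1}-Ba_t$, and consider

$$Od_t-J'Od_{t+1}-Ua_t=Mz_t,\qquad W=\operatorname{diag}(I_p,\varepsilon I_n).$$

Write column $j$ of $M$ as $(I-\rho_jJ')Om_j$. With $s_t=O(\mu_t-J\mu_{t-1})$, the first-order conditions are

$$s_t-A's_{t+1}=-\varepsilon y_t,\qquad a_t=U'\mu_t+B's_t. \tag{10}$$

At $\varepsilon=0$ the system can be solved for $s,\mu,a,d,y$ in that order, for any square-summable right-hand side. So $K$ is invertible there, $T$ is onto, and solutions are continuous in $\varepsilon$ at zero.

Since $O-J'OJ=UU'$, the promise paths at $\varepsilon=0$ are

$$\delta(d):\qquad a_t=U'J^td,\qquad d_t=J^td,\qquad\text{where } d=J\mu_{-1}.$$

The response to a shock $(\rho,m)$ has $a_t=0$ and $d_t=\rho^tm$.

When $\mu_{-1}=0$, equation (10) shows that $(s,\mu,a)/\varepsilon$ converges as $\varepsilon\to0$. The limit is given by

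$$s_t=-\sum_{h\ge0}A'^hy_{t+h},\qquad\mu_t=J\mu_{t-1}+O^{-1}s_t,\qquad a_t=U'\mu_t+B's_t. \tag{11}$$

A lower bound on a rank in any of these limits persists for small $\varepsilon>0$, where $W$ is positive definite.

### B.3 Condition (R1)

The map from $(w_{-1},\mu_{-1})$ to $\mathcal L(\mathfrak m)$ is injective at $\varepsilon=0$, because $d_0=J\mu_{-1}$. It remains to show that the vectors $P^hQ_j$ span $\mathbb R^{k+n}$.

First let $p=q=1$. It is enough that the $k+n$ components of $(w,\mu)$ along the impulse response be linearly independent sequences. Take $A=\operatorname{diag}(\alpha_i)$ and $J=\operatorname{diag}(\phi_l)$, with distinct entries and $0<\alpha_i<\phi_l<1$ for all $i,l$. Take $U=(1,\dots,1)'$ and $0<\rho<1$. After multiplication by $1-\rho\zeta$, the generating functions of $y$ and of the limits (11) are

$$\hat y_i=\frac{m_i}{1-\alpha_i\zeta},\qquad\hat s_i=-\frac{m_i}{1-\alpha_i^2}\Big(\frac1{1-\alpha_i\zeta}+\frac{\alpha_i\rho}{1-\alpha_i\rho}\Big),$$

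$$\hat\mu=(I-J\zeta)^{-1}O^{-1}\hat s,\qquad\hat a=U'\hat\mu+B'\hat s,$$

where the $m_i$ are here the entries of $m$.

The bracket is positive at $\zeta=1/\phi_l$. The residue of $\hat\mu_l$ there is thus a nonzero linear form in $m$. Choose $m$ so that these forms and all its entries are nonzero. Then choose $B$ with $B'\hat s(\infty)\ne0$.

Among the components of $(\hat a,\hat\mu,\hat y)$, only $\hat a$ is nonzero at infinity. Among the others, only $\hat\mu_l$ has a pole at $1/\phi_l$. The $\hat y_i$ have distinct poles. So the components are independent.

For $p\le n$ and $q\ge p$, take a direct sum of $p$ such economies, each with its own shock. Hence (R1) is generic in all the cases of the theorem.

### B.4 Part (a)

Take $A=0$, $B=0$ and $E=0$. Write a diagonal unknown as $X=\operatorname{diag}(\Xi,\varepsilon X_1)$. By (11), the response to shock $j$ has $a_t/\varepsilon\to-U'J^tO^{-1}m_j$. Hence

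$$\varepsilon^{-1}\langle\delta(d),\psi^j\rangle_X\to d'(X_1-O_\Xi O^{-1})m_j,\qquad O_\Xi=\sum_tJ'^tU\Xi U'J^t.$$

If $p=1$, take $m_1=(1,\dots,1)'$. The limiting equations force $X_1=\Xi I$, so their solution space is one-dimensional.

If $2\le p\le n$, let $(J_0,U_0)$ be a direct sum of $p$ admissible one-instrument pairs. Let $R$ have ones on the diagonal and superdiagonal and zeros elsewhere. Put $J'=RJ_0'R^{-1}$ and $U=RU_0$. Then

$$O_\Xi O^{-1}=R\operatorname{diag}(\xi_1,\dots,\xi_n)R^{-1},$$

where the $\xi_i$ repeat the entries of $\Xi$ along the blocks. Let $X_1=\operatorname{diag}(x_i)$. For $m=Rc$, the equations read

$$(x_i-\xi_i)c_i+(x_i-\xi_{i+1})c_{i+1}=0\quad(i<n),\qquad(x_n-\xi_n)c_n=0.$$

Two shocks, with $c=(1,\dots,1)'$ and $c=(1,2,\dots,n)'$, force all the $x_i$ and $\xi_i$ to be equal. So (R2) is generic, and Theorem 1 gives (a).

### B.5 Part (b)

Let $p=1$, and index the unit vectors $e_i$ of $\mathbb R^n$ modulo $n$. Let $Ce_i=e_{i+1}$. Take

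$$J=C/2,\qquad A=C'/2,\qquad U=e_0,\qquad B=0.$$

After subtracting a multiple of $W$, the unknown has the form

$$X=\begin{pmatrix}0&g'\\g&X_1\end{pmatrix},$$

and we must show that it vanishes. Make the changes of variable

$$Y=\sum_tA'^tX_1A^t,\qquad Z=e_0g'+Y,\qquad N=\sum_tJ'^tZA^t.$$

The maps $X_1\mapsto Y$ and $Z\mapsto N$ are invertible, and $Y$ is symmetric. Consequently

$$Z_{il}=N_{il}-\tfrac14N_{i+1,l-1}\ \text{ for all }i,l,\qquad Z_{il}=Z_{li}\ \text{ for }i,l\ne0. \tag{12}$$

At $\varepsilon=0$, the $y$-part of the response to $(\rho,m)$ is $\sum_{h}\rho^hS^h(A^tm)_{t\ge0}$. The $y$-part of $\delta(d)$ at date $t$ is $\sum_{h\le t}A^{t-h}J^hd$. Substitution gives

$$\langle\delta(d),\psi\rangle_X=d'\big[Nm+\rho(J'N+A'Y)m\big]+O(\rho^2\|X\|). \tag{13}$$

Let $\mathcal I=\{2,4,\dots,2r\}$, possibly empty, where $2r+2\le n$. Suppose that the columns of $N$ outside $\mathcal I$ vanish. Then the columns of $Z$ outside $\{2,3,\dots,2r+1\}$ vanish, and

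$$Z_{il}=N_{il},\qquad Z_{i,l+1}=-\tfrac14Z_{i+1,l}\qquad\text{for all }i\text{ and all }l\in\mathcal I. \tag{14}$$

**Lemma 3.** *If the columns of $N$ outside $\mathcal I$ vanish and $Z$ is symmetric, then $N=0$.*

*Proof.* Let $i,l\in\mathcal I$. By (14) and symmetry,

$$Z_{i,l+1}=-\tfrac14Z_{l,i+1}=\tfrac1{16}Z_{i,l+1}.$$

So $Z_{i,l+1}=0$, and hence $Z_{i+1,l}=0$.

Next, $Z_{il}=-4Z_{l+1,i-1}$. If $i=2$, this is zero because column 1 vanishes. Otherwise it equals $Z_{i-2,l+2}$. That entry is zero by induction on $i$ if $l+2\in\mathcal I$, and because column $l+2$ vanishes if not.

The remaining rows of $Z$ vanish by symmetry. So the columns of $Z$ in $\mathcal I$ vanish, and $N=0$ by (14). ∎

Give the first shock persistence $\rho$ and the others persistence zero. The kernel of $(g,Y)\mapsto N$ is spanned by $(-e_0,e_0e_0')$. Write

$$(g,Y)=(g^\circ,Y^\circ)+\frac{2\sigma}{\rho}(-e_0,e_0e_0'),\qquad g^\circ_0=0,$$

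so that $N$ determines $(g^\circ,Y^\circ)$. Suppose $e_0'm_1=1$. By (13), as $\rho\to0$ the equations of (R2) in the unknowns $(g^\circ,Y^\circ,\sigma)$ converge to

$$Nm_1+\sigma e_1=0,\qquad Nm_j=0\quad(j\ge2).$$

It suffices to choose the $m_j$ so that these force $N=0$ and $\sigma=0$.

If $n\le2$, then $q\ge n+1$. Take $m_1=e_0$, and let the other $m_j$ include a basis.

If $n\ge3$, take $r=\lfloor(n-3)/2\rfloor$ and $m_1=e_0+e_{-1}$. Let the other $m_j$ include the $e_l$ with $l\notin\mathcal I\cup\{-1\}$. This uses $n-r=\lceil k/2+1\rceil$ shocks.

The columns of $N$ outside $\mathcal I\cup\{-1\}$ now vanish, and $Ne_{-1}=-\sigma e_1$. By (12), column 1 of $Z$ vanishes, and

$$-\sigma=Z_{1,-1}=Z_{-1,1}=0.$$

So (14) applies, and columns $-1,0,1$ of $Z$ vanish. By (12), rows $1$ and $-1$ vanish too. Taking $i=0$ and $i=-1$ in (14) shows that row 0 vanishes. Thus $Z$ is symmetric, and Lemma 3 gives $N=0$. So (R2) is generic, which proves (b).

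### B.6 Part (c): Sufficiency

By (b), only the case $q=n/2+1$ with $n$ even remains.

Assume (R1) and $\operatorname{rank}F=\operatorname{rank}H=n$. By Appendix A, $\mathcal L=\mathcal K\oplus\mathbb R\theta$, where $\theta$ spans $\mathcal T$. Let $v^j\in\mathcal V$ be the residual from the $W$-orthogonal projection of $\psi^j$ on $\mathcal K$. We claim that the model is locally identified if the equations

$$\langle\delta,\psi^j\rangle_X=0\quad(\delta\in\mathcal P),\qquad\langle\theta,v^j\rangle_X=0,\qquad j=1,\dots,q, \tag{15}$$

force the symmetric matrix $X$ to be a multiple of $W$.

Suppose that local identification fails. By Appendix A, equivalent models with proportional losses differ only as in Definition 2. So there are equivalent models with losses $W_i=W+\tau_iX_i$, where $0<\tau_i\to0$, $\operatorname{tr}X_i=0$, $\|X_i\|=1$ and $X_i\to X$.

Each $X_i$ satisfies the first group of equations in (15). By Lemma 1, the $i$th model also has a nonzero $\theta^i\in\mathcal L$ that is $W_i$-orthogonal to $\mathcal V\supseteq\mathcal K$. After scaling, $\theta^i$ is $\theta$ minus its $W_i$-projection on $\mathcal K$. Hence $\theta^i\to\theta$ and $\langle\theta^i,v^j\rangle_W=0$. Therefore

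$$0=\langle\theta^i,v^j\rangle_{W_i}=\tau_i\langle\theta^i,v^j\rangle_{X_i}.$$

In the limit, $X$ is a nonzero traceless solution of (15). This proves the claim.

Now construct $\mathcal P$, $\mathcal K$, $\theta$ and the $v^j$ from $\mathcal L(\mathfrak m)$. By Cramer's rule the coefficients of (15) are rational in the sense of B.1, so one example suffices. Use the example and the unknowns of B.5 with $r=n/2-1$. Let the $m_j$ be the $q$ unit vectors $e_l$ with $l\notin\mathcal I$, and give all shocks persistence $\rho$. Let $\varepsilon\to0$, and then $\rho\to0$. By (13), the first group of equations becomes $Nm_j=0$.

*The limit of $\theta$.* Normalise $\theta$ to unit Euclidean length. The spaces $\mathcal L(\mathfrak m)$ vary continuously with $\varepsilon$, and $\mathcal R_0$ does not depend on $\varepsilon$. Along a subsequence, $\theta$ therefore converges to a nonzero element of $\mathcal L(\mathfrak m)\cap\mathcal R_0$ at $\varepsilon=0$.

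For this element, $F\theta_0=0$ gives $\theta_0=(a_0,0)\in\ker H$. Hence $S^*\theta=\delta(d)$ for some $d$. The date-zero equation is $J'Od+e_0a_0=0$, so $a_0\ne0$.

*The limit of $v^j$.* By Lemma 1, $\mathcal K$ is the orthogonal sum of $\mathcal P(\mathfrak m)$ and the space of solutions with $\mu_{-1}=0$ and $z_0=0$. The response $\psi^j$ is orthogonal to the first summand.

On solutions with $\mu_{-1}=0$, the component $a$ is of order $\varepsilon$. On these solutions, $\varepsilon^{-1}\langle\cdot,\cdot\rangle_W$ thus converges to the Euclidean inner product of the $y$-parts. So the limit of $v^j$ has $a=0$, and its $y$-part is the Euclidean residual of that of $\psi^j$ on $\{(A^t\eta)_t:\eta\in\mathbb R^n\}$.

Divide by $\rho$ and let $\rho\to0$. Since $A'A=I/4$, this residual tends to $S(A^tm_j)_t-(A^tA'm_j)_t$. Its first entry is $-A'm_j$, and its tail is $\tfrac34(A^tm_j)_t$.

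The second group of equations in (15) therefore becomes

$$-a_0\,g'A'm_j+\tfrac34d'Nm_j=0.$$

Together with $Nm_j=0$, this gives $g_{l+1}=0$ for all $l\notin\mathcal I$. Columns 0 and 1 of $Z$ vanish, so row 1 vanishes and $Z_{0l}=g_l$ for $l\ne0$. Then (14) with $i=0$ gives $g_{l+1}=0$ for $l\in\mathcal I$ as well.

Thus $g=0$ and $Z=Y$ is symmetric. Lemma 3 gives $N=0$, and hence $X=0$.

### B.7 Part (c): Necessity

Remove the indeterminacy in Definition 2 by normalising $H=(h,I_n)$ and $\operatorname{tr}W=1$. For fixed $E$, the number of free parameters is

$$n+2nk+nq+\tfrac12k(k+1)-1.$$

Put $x_t=Hw_t$. The plan gives $x_t=P_1x_{t-1}+P_2\mu_{t-1}+P_3z_t$. The matrix $P_2$ is generically invertible: in the example of B.5 it equals $-OAJ$ at $\varepsilon=0$, before normalisation. We may therefore use $\nu_t=P_1x_t+P_2\mu_t$ as the hidden state, so that $x_t=\nu_{t-1}+P_3z_t$.

The impulse responses are then determined by $h$, by $P_3$, and by the $k$ linear equations expressing $(a_t,\nu_t)$ in terms of $(x_{t-1},\nu_{t-1},z_t)$. These comprise $n+nq+k(2n+q)$ numbers, which depend analytically on the parameters. For $q\le k/2$ and $k\geq3$, the excess of parameters is

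$$\tfrac12k(k+1)-1-kq\ \ge\ \tfrac12k-1\ >\ 0.$$

An analytic map has locally constant rank outside a null set. By the constant rank theorem, a generic normalised model lies on a positive-dimensional manifold of equivalent normalised models. This completes the proof of Theorem 2. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Put $\tilde G=G+(F-\tilde F)P$ and $\tilde M=M-(F-\tilde F)QE$. The reduced model (7) is unchanged, so $(P,Q)$ remains an equilibrium.

**Part (b).** Let $F=0$. Then $H=-GP$, $M=GQ$ and $\mathcal L(\mathfrak m)=\{(P^t\eta)_t:\eta\in\mathbb R^k\}$. Regularity makes $G$ onto; let $\theta_0$ span its kernel. By Lemma 1, $(P^t\theta_0)_t$ spans $\mathcal T(\mathfrak m)$.

The following properties are generic:

1. $P$ has rank $n$, and the vectors $P^t\theta_0$ span $\mathbb R^k$.
2. The only $X\in\mathcal W$ for which $W^{-1}X$ commutes with $P$ are the multiples of $W$.
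3. $\dim\mathcal L=k$.

By Lemma 2, one example suffices. Number the coordinates $0,\dots,n$, and take $W=I$ and $w^{(i)}_t=w^{(i-1)}_{t-1}+(Mz_t)_i$ for $i\ge1$. Then $P$ is the nilpotent shift and $\theta_0$ is the unit vector of coordinate 0. This gives property 1. A symmetric matrix commuting with this shift is scalar, which gives property 2.

Let the first shock have persistence $\rho\ne0$ and enter only the first equation, with coefficient one. Its optimal $w^{(0)}_0$ minimises $a^2+n(a+\rho)^2$ over $a$, and so is nonzero. Hence the vectors $P^tQ_1$ span $\mathbb R^k$, which gives property 3.

*Sufficiency.* Fix $(G,H,W)$ with properties 1 and 2. For positive definite $X\in\mathcal W$, let $\theta^X=(P^t\eta)_t$, with $|\eta|=1$, span the $X$-orthogonal complement of $S^*\mathcal L(\mathfrak m)$ in $\mathcal L(\mathfrak m)$. Let $\psi(\rho,m)$ be the response to a shock with persistence $\rho$ and column $m$ of $M$. Put

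$$g_X(\rho,m)=\langle\theta^X,\psi(\rho,m)\rangle_X.$$

Under property 3, an equivalent model with zero lead matrix has the same $P$ and $Q$. If its loss is $X$, Lemma 1 gives $g_X(\rho_j,M_j)=0$ for every column $M_j$ of $M$.

Suppose that $g_X$ vanishes identically. We have

$$\psi(\rho,m)=W^{-1}T^*(TW^{-1}T^*)^{-1}(\rho^tm)_t.$$

The geometric sequences $(\rho^tm)_t$ have dense span. So these responses span a dense subspace of the $W$-orthogonal complement of $\mathcal R$.

With $V=W^{-1}X$, it follows that $V\theta^X\in\mathcal R$. In generating functions this says $G(I-P\zeta)V(I-P\zeta)^{-1}\eta=0$. Thus, for some scalar rational function $c$,

$$V\operatorname{adj}(I-P\zeta)\,\eta=c(\zeta)\operatorname{adj}(I-P\zeta)\,\theta_0.$$

By property 1, the entries of $\operatorname{adj}(I-P\zeta)\theta_0$ form a basis of the polynomials of degree at most $n$. So both $c$ and $\zeta^nc$ are such polynomials, and $c$ is a constant. It is nonzero because $V\eta\ne0$.

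Hence $VP^t\eta=cP^t\theta_0$ for all $t$. The vectors $P^t\eta$ therefore span $\mathbb R^k$, and $VP=PV$. By property 2, $X$ is proportional to $W$.

For every other $X$, the zero set of the analytic function $g_X$ has dimension at most $k-1$ in the $k$-dimensional space of pairs $(\rho,m)$. We now count dimensions as in Sontag (2002). All the sets involved are semialgebraic, because the plan is the unique stable solution of polynomial equations.

Consider the tuples $(X,(\rho_j,M_j)_{j\le q})$ for which $\operatorname{tr}X=1$, $X$ is not proportional to $W$, and every $g_X(\rho_j,M_j)$ is zero. They form a set of dimension at most $D-1+q(k-1)$. This is less than $qk$ when $q\ge D$, so the projection of this set on the shock parameters is null.

By Fubini's theorem, generically every equivalent model has a loss proportional to $W$. It then has the same $\theta^X$ up to sign, and so the same $\ker G$. Thus $\tilde G=\Gamma G$. The identities $H=-GP$ and $M=GQ$ complete the identification.

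*Necessity.* Normalise the last $n$ columns of $G$ to the identity, and set $\operatorname{tr}W=1$. For fixed $E$, there are $n+nk+nq+D-1$ parameters. The pair $(P,Q)$, with $P$ of rank $k-1$, ranges in a manifold of dimension $k^2-1+kq$. The excess of parameters is $D-1-q$, which is positive when $q\le D-2$. The constant rank argument of B.7 then applies. ∎
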